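# The Least Time in Which Damping Reaches the Minimizer: A Log Log Law for Randomly Perturbed Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a nonnegative damping, chosen for the instance at hand, can bring the system $\ddot X+r(t)\dot X+\nabla f(X)=0$ from rest to the minimizer. For quadratics whose frequencies are arbitrary positive numbers multiplied by independent random factors of bounded range and density, we determine this time up to constants independent of the dimension $d$. For frequencies of linear growth it is of order $\log\log d$, while restarting needs order $\log d$. The same law holds for $C^2$ strongly convex functions with such a Hessian spectrum, started near the minimizer in a generic direction. It also holds for Nesterov's method on such quadratics at small step sizes. For these random spectra in infinite dimension, it decides whether the achievable decay rates are limited, a question of Ghisi, Gobbino and Haraux. Finally, we give a function of three variables with condition number $\kappa$ on which restarting is slower than optimal damping by a factor of order at least $\sqrt\kappa$.

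## 1 Introduction

This paper studies the control problem for

$$\ddot X+r(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0,\quad r\ge0. \tag{1}$$

The report [1] asks which damping is fastest for a given $f$. It argues from Pontryagin's principle that the answer must be a restart scheme, that is, frictionless motion interrupted by resets of the velocity. We find the order of the optimal time, and show that restart schemes do not attain it in general.

Let $f$ be a quadratic with Hessian eigenvalues $\omega_1^2,\dots,\omega_d^2$, and write $\Omega=(\omega_j)$. Let $T^*(\Omega)$ be the infimum of the durations of dampings, restarts allowed, that bring every $x_0$ exactly to the minimizer. This number is sensitive to arithmetic coincidences: if $\omega_j=2j-1$, frictionless motion arrives at time $\pi/2$ in every dimension. We therefore perturb the spectrum. Fix arbitrary numbers $0<a_1\le\dots\le a_d$, and let

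$$\omega_j=a_j\xi_j,\qquad \xi_j\in[1,2]\ \text{ independent, with densities at most }K. \tag{2}$$

For example, $K=100$ allows perturbations of at most one percent. Split the indices into $J_0=\{1,2,3\}$ and $J_m=\{j:2^{2^m}\le j<2^{2^{m+1}}\}$ for $m\ge1$. Put

$$B_m=\max_{j\in J_m,\ j\le d}\frac{j}{a_j},\qquad \Phi=\sum_{m\ge0}B_m, \tag{3}$$

where an empty maximum is zero.

**Main Theorem.** *For $K\ge1$ and $0<\gamma<1$ there are $c,C>0$, depending only on $K$ and $\gamma$, such that for every $d$ and every $(a_j)$ the spectrum (2) satisfies*

$$c\,\Phi\le T^*(\Omega)\le C\,\Phi$$

*with probability at least $1-\gamma$. The least time for a restart scheme is almost surely $\frac\pi2\sum_j1/\omega_j$.*

For $a_j=j$ the two times are of order $\log\log d$ and $\log d$. The upper bound adds a weak friction between restarts, which lets one stretch of motion eliminate many modes. The lower bound shows that no damping can share its time among modes much more efficiently.

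The Backgrounds section reviews the closest work. The Continuous Case Analysis section proves the Main Theorem, and then treats infinitely many modes and nonquadratic functions. The Discrete Case Analysis section carries the law to Nesterov's method with small steps, and the last two sections give examples and open points. As in the control problem of [1], the damping may depend on the instance, so the results describe what damping can achieve and do not give an online algorithm.

## 2 Backgrounds

### 2.1 Damping and restarting in optimization

Su, Boyd and Candès [2] obtained (1) with $r=3/t$ as the limit of Nesterov's method. O'Donoghue and Candès [3] proposed adaptive restarts of that method. Restarted frictionless motion was studied by Teel, Poveda and Le [4], and by Scagliotti and Colli Franzone [5], who showed that it reaches a minimizer at the first restart in dimension one. Fu and Wibisono [6] and Wang et al. [7] obtained accelerated worst-case rates for it, using random restart times or averaging.

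The report [1] poses the problem for a single instance. Its use of the maximum principle determines the control only where the switching function is nonzero, so it does not exclude intermediate values of the damping.

### 2.2 Pulsating damping for linear equations

The closest result is due to Ghisi, Gobbino and Haraux [8]. They place strong pulses of damping a quarter period apart, one mode at a time. This makes the energy of $d$ oscillators arbitrarily small in time $\frac\pi2\sum_j1/\omega_j$. They doubt that this time can be reduced unless the frequencies satisfy rationality conditions [8, Section 3]. The frequencies (2) are almost surely rationally independent, and the Main Theorem reduces the time by an unbounded factor when $a_j=j$.

For infinitely many modes, they note that every decay rate is achievable if $\sum_j1/\omega_j<\infty$, and they ask whether the achievable rates are limited in general. Corollary 1 answers this for the spectra (2).

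### 2.3 Tools

The model (2) follows the idea of smoothed analysis [9]. We use the Prüfer angle of Sturm–Liouville theory, Krylov subspaces, and Maurey's sampling argument [10]. We also use the following theorem of Warren and of Pollack and Roy [11, Theorem 6.2.1].

**Sign pattern theorem.** *If $n\ge D\ge2$, then $n$ real polynomials of degree at most $k$ in $D$ variables realize at most $(50kn/D)^D$ sign vectors in $\{-,0,+\}^n$.*

## 3 Continuous Case Analysis

### 3.1 The controlled ODE and its phase

A *damping of duration $T$* is an integrable function $r\ge0$ on $[0,T]$, together with finitely many *impulses*. An impulse multiplies the velocity by some $\theta\in[0,1]$, and a *restart* is an impulse with $\theta=0$. The motion between restarts is a *flight*. A *restart scheme* has $r=0$ and no impulses other than restarts.

The *response* $F(\omega)$ of a damping is the value $x(T)$ of the solution of

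$$\ddot x+r\dot x+\omega^2x=0,\qquad x(0)=1,\quad\dot x(0)=0,$$

with the impulses applied. For a quadratic with Hessian $H$ we have $X(T)-x^*=F(\sqrt H)(x_0-x^*)$. Thus $T^*(\Omega)$ is the least time needed to make $F$ vanish on $\Omega$. Joining two dampings by a restart multiplies their responses. Rescaling time by a factor rescales frequencies by its reciprocal.

We prove the lower bound for the smaller quantity

$$\tau(\Omega)=\inf\Big\{T:\ \inf_{\text{duration}\le T}\ \max_j|F(\omega_j)|=0\Big\}\le T^*(\Omega).$$

For a damping without impulses and $\omega>0$, write $x=\rho\cos\varphi$ and $\dot x=-\omega\rho\sin\varphi$. Then

$$\dot\varphi=\omega-\tfrac12r\sin2\varphi,\qquad \partial_\omega\varphi(T)=\int_0^T\exp\Big(-\int_t^Tr\cos2\varphi\Big)dt>0, \tag{4}$$

with $\varphi(0)=0$. Put $R(t)=\int_0^tr$, and define on $L^2(0,T)$ the operator

$$(Vu)(t)=\int_0^te^{-(R(t)-R(s))/2}u(s)\,ds.$$

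**Lemma 1.** *Consider a damping without impulses. All zeros of $F$ are real. Its positive zeros $z_1<z_2<\cdots$ satisfy $\varphi(T;z_j)=(j-\frac12)\pi$ and $T\ge\pi j/(2z_j)$. The nonzero singular values of $V$ are the numbers $1/z_j$, each simple.*

*Proof.* The equation reads $(e^R\dot x)'=-\omega^2e^Rx$. If $x(T)=0$, then $\omega^2\int e^R|x|^2=\int e^R|\dot x|^2>0$, so $\omega$ is real.

By (4), $\varphi(T)$ increases strictly from $0$ with $\omega$, which identifies $z_j$. At $\omega=z_j$ the phase crosses $j$ intervals $[k\pi,k\pi+\pi/2]$. On each of them $\dot\varphi\le z_j$, which gives the bound on $T$.

Finally, put $u=e^{R/2}x$ and $w=-e^{R/2}\dot x/\omega$. The equation with $\dot x(0)=x(T)=0$ is equivalent to the pair $w=\omega Vu$, $u=\omega V^*w$. Its solution space has dimension at most one. ∎

**Lemma 2.** *The function $\tau$ is lower semicontinuous. If $T>\tau(\Omega)$, there are dampings without impulses, of duration at most $T$, whose responses have zeros arbitrarily close to all the $\omega_j$ simultaneously. In the model (2), almost surely*

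$$\tau(\Omega)\ge\tfrac\pi4\max_mB_m. \tag{5}$$

*Proof.* Responses are entire functions with $F(0)=1$. Differentiating $|\omega x|^2+|\dot x|^2$ gives $|F(\omega)|\le e^{|\omega|T}$ on $\mathbb C$. Responses of bounded duration are therefore locally equicontinuous. So the inner infimum in the definition of $\tau$ is continuous in $\Omega$, and the sets $\{\tau\le T\}$ are closed.

An impulse is the limit, as $h\to0$, of the friction $h^{-1}\log(1/\max(\theta,h))$ applied for time $h$. Hence for $T>\tau$ there are responses $F_n$ without impulses such that $F_n(\omega_j)\to0$ for all $j$. By Montel's theorem a subsequence converges locally uniformly. The limit equals $1$ at $0$ and vanishes on $\Omega$, so Hurwitz's theorem supplies the zeros.

Almost surely $\omega_1,\dots,\omega_j$ are distinct and at most $2a_j$. Lemma 1 now gives (5). ∎

**Lemma 3.** *Suppose the ratios $\omega_i/\omega_j$, $i\ne j$, are irrational, and put $T_{\rm res}=\frac\pi2\sum_j1/\omega_j$. Some restart scheme of duration $T_{\rm res}$ has $F=0$ on $\Omega$. For $T<T_{\rm res}$, the quantity $\max_j|F(\omega_j)|$ is bounded away from zero over restart schemes of duration at most $T$.*

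*Proof.* Flights of lengths $t_l$ give $F(\omega)=\prod_l\cos\omega t_l$. As in [8], the choice $t_j=\pi/(2\omega_j)$ proves the first claim.

Suppose schemes of duration at most $T$ have $F_n(\omega_j)\to0$ for all $j$. Sort their flight lengths in decreasing order, so that $t_l\le T/l$, and pass to a subsequence along which each length converges. The limiting product converges absolutely and vanishes on $\Omega$. So each $\omega_j$ is a zero of one of its factors, which requires a length of at least $\pi/(2\omega_j)$. By irrationality no factor vanishes at two frequencies. Hence $T\ge T_{\rm res}$. ∎

### 3.2 Upper bound in the quadratic case: tuning the overtones

A frictionless flight of length one has zeros at $\nu_k=(k-\frac12)\pi$. Weak friction can move the first $n$ of them independently. Put

$$\varepsilon=\frac1{64n},\qquad \zeta_k=\nu_k+\frac{\varepsilon}{2\nu_k},\qquad r_b(t)=\varepsilon\Big(1+\sum_{k=1}^nb_k\sin2\nu_kt\Big),\quad 0\le t\le1.$$

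If $\|b\|_\infty\le1/n$, then $0\le r_b\le2\varepsilon$.

**Lemma 4.** *Suppose $|w_k-\zeta_k|\le(32n)^{-2}$ for $k\le n$. There is a vector $b$, depending continuously on $w$, such that $\|b\|_\infty\le1/(2n)$ and the response of $r_b$ vanishes at $w_1,\dots,w_n$. At this $b$, every principal submatrix of $(\partial F(w_k)/\partial b_l)$ is invertible.*

*Proof.* Let $\varphi_k$ be the phase at frequency $w_k$. By (4), $|\varphi_k(t)-\nu_kt|\le2\varepsilon$. The functions $\sin2\nu_kt$ are orthogonal on $[0,1]$, with squared norm $\frac12$ and integral $1/\nu_k$. Therefore

$$\varphi_k(1)-\nu_k=w_k-\zeta_k-\frac\varepsilon4b_k+e_k(b),\qquad e_k(b)=-\frac12\int_0^1r_b\,(\sin2\varphi_k-\sin2\nu_kt)\,dt,$$

and $|e_k|\le4\varepsilon^2$.

Differentiate with respect to $b$ in a direction of sup norm one. The derivative of $r_b$ is at most $\varepsilon n$ in modulus. By (4) and Gronwall's inequality, so is that of $\varphi_k$. Hence the derivative of $e_k$ is at most $4\varepsilon^2n$.

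It follows that $b\mapsto\frac4\varepsilon(w-\zeta+e(b))$ maps the cube $\|b\|_\infty\le1/n$ into the cube of half that size, with Lipschitz constant $1/4$. Its fixed point has $\varphi_k(1)=\nu_k$ for all $k$.

The Jacobian of the phases is $-\frac\varepsilon4(I-E)$ with $\|E\|_{\infty\to\infty}\le\frac14$, so its principal submatrices are invertible. At the fixed point, the Jacobian of the responses differs from it only by nonzero row factors. ∎

For $\lambda>0$, call the friction $\lambda r_b(\lambda t)$ on $[0,1/\lambda]$ a *tuned flight*. It has $n$ *slots*. Slot $k$ eliminates any prescribed frequency within $\lambda(32n)^{-2}$ of its *centre* $\lambda\zeta_k$. For an unused slot we take $w_k=\zeta_k$. With $n=1$, a single frequency $\omega$ can be eliminated in time $\zeta_1/\omega\le2/\omega$.

**Lemma 5.** *Let $A\ge1$, and let $M$ exceed an absolute constant $M_0$. Divide $[M,\infty)$ into consecutive half-open bins of length $h=\sqrt M$. If $Z\subset[M,M^{7/6}]$ has at most $Ah$ points in each bin, then tuned flights of total duration at most $256A$ eliminate all of $Z$.*

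*Proof.* Let $n=\lceil4M^{1/6}\rceil$ and $Q=32A$. Take one flight for each $\lambda\in Q^{-1}\mathbb Z\cap[M/8,M]$. There are at most $QM$ flights, each of length at most $8/M$, so the total duration is at most $256A$.

Consider a bin $[u,u+h)$ with $u\le M^{7/6}$, and put $y=u/M\ge1$. Since $\zeta_1<2$ and $\zeta_{k+1}-\zeta_k<\pi$, at least $y/2$ indices $k$ satisfy $2y\le\zeta_k\le8y$. All of them are at most $n$.

For each such $k$ we have $[u,u+h)/\zeta_k\subset[M/8,M]$. So the bin contains the centre $\lambda\zeta_k$ for at least $\lfloor Qh/(8y)\rfloor\ge Qh/(16y)$ flights. In total, at least $Qh/32=Ah$ slots have their centre in the bin.

Give each point of $Z$ its own slot centred in the same bin. Then $|\omega/\lambda-\zeta_k|\le8M^{-1/2}\le(32n)^{-2}$ for large $M$, and Lemma 4 applies to every flight. ∎

Suppose each $\omega_j$ is assigned to one slot in a sequence of tuned flights. Call the resulting damping *regular* if $(F(\omega_j))_{j\le d}$ has an invertible Jacobian with respect to the $d$ coefficients of the used slots.

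**Theorem 1.** *In the model (2), with probability at least $1-\gamma/2$ there is a regular damping of duration at most $C(K,\gamma)\Phi$ whose response vanishes on $\Omega$.*

*Proof.* We eliminate the frequencies with indices in $J_m$ in time $CB_m$. Let $m\ge1$ with $B_m>0$, and put $D=2^{2^m}$. Rescale time so that $B_m=1$. Then $a_j\ge j\ge D$ on $J_m$.

Fewer than $D^2$ of these frequencies exceed $D^2$. Single flights eliminate them in total time at most $2$. The others lie in $[D,D^2]$, which is covered by the five bands $[M,M^{7/6}]$ with $M=D^{(7/6)^i}$, $0\le i\le4$.

The density of $\omega_j$ at a point $\omega$ vanishes unless $\omega/2\le a_j\le\omega$. This holds for at most $\omega$ indices in $J_m$, and each such density is at most $2K/\omega$. So the number of frequencies in a bin of length $h$ is a sum of independent indicators with mean at most $2Kh$. By the exponential Markov inequality, it exceeds $6Kh$ with probability at most $e^{2(e-1)Kh-6Kh}\le e^{-2h}$.

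If $D>M_0$, Lemma 5 therefore applies to all five bands with $A=6K$, except with probability $5D^2e^{-2\sqrt D}$. Choose $m_1$ so that $D>M_0$ for $m\ge m_1$, and so that these probabilities sum to at most $\gamma/2$ over $m\ge m_1$. For $m<m_1$ use single flights, at cost $\sum_{j\in J_m}2B_m/j\le C(m_1)B_m$.

It remains to check regularity. There are countably many possible choices of a flight and of the indices assigned to its slots. For each choice, the flight is a function of its assigned frequencies and has countably many zeros. The other frequencies are independent of these and have densities. So, almost surely, no flight eliminates a frequency that is not assigned to it. The Jacobian of the product of the responses is then block diagonal, and its blocks are invertible by Lemma 4. ∎

### 3.3 Lower bound in the quadratic case: counting dampings

Take a damping without impulses. Cut $[0,T]$ into *cells* at the times when $R$ first reaches $1,2,3,\dots$. Every cell has friction mass $\int r=1$, except that the last may have less. Given a large integer $N$, put $\delta=N^{-1/6}$. Call a cell

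- *short* if its length is below $1/(100N)$,
- *long* if its length exceeds $\delta$,
- *medium* otherwise.

At frequencies of order $N$, short cells are overdamped and create no zeros. Long cells create many zeros, but carry too little friction to place them freely. The next lemma makes this precise.

**Lemma 6.** *Let $\eta=10^{-4}$ and $N\ge N_0(K)$. Take at least $N/2$ independent random frequencies in $[N/8,2N]$, with densities at most $8K/N$. With probability at least $1-e^{-N}$ the following holds. Every damping without impulses, of duration at most $\log^2N$, whose response has a zero within $1/N$ of each of these frequencies, spends time more than $\eta$ in medium cells.*

*Proof.* Consider all dampings of duration at most $\log^2N$ that spend time at most $\eta$ in medium cells. We cover their zeros by a deterministic family of small sets.

**Step 1: a finite dictionary for long cells.** Translate a long cell to $[0,\ell]$. Let $\Theta_\omega(\varphi_0)$ be the phase at its end, given the phase $\varphi_0$ at its start. Let $t(u)$ be the first time at which the accumulated friction equals $u$. For $u\in[0,1]$, put $g(u,\omega)=e^{2i\omega t(u)}$ if $u$ is at most the mass of the cell, and $g=0$ otherwise. Let $G(u,\omega)=\int_0^ug$. In the variable $u$, the function $\psi=\varphi-\omega t$ satisfies

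$$\psi(u)=\varphi_0-\tfrac12\operatorname{Im}\int_0^ue^{2i\psi}\,dG,\qquad \Theta_\omega(\varphi_0)=\psi(1)+\omega\ell. \tag{6}$$

Let $p=\lceil\delta^{-4}\log^2N\rceil$. Choose independent uniform points $u_l\in[(l-1)/p,\,l/p]$ for $1\le l\le p$. The sum $p^{-1}\sum_{l\le k}g(u_l,\omega)$ has mean $G(k/p,\omega)$. Apply Hoeffding's inequality, with a union bound over $k\le p$ and $\omega\in N^{-1}\mathbb Z\cap[0,3N]$. For some choice of the $u_l$, all these sums are within $O(\sqrt{\log N/p})=o(\delta^2)$ of their means.

Round $\ell$ and the times $t(u_l)$ to multiples of $N^{-2}$, recording a blank where $g=0$. Call the result the *code* of the cell. There are at most $N^{3(p+1)}$ codes.

The function $G$ is $1$-Lipschitz in $u$ and $2\log^2N$-Lipschitz in $\omega$. So two cells with the same code satisfy $\sup|G-\tilde G|=o(\delta^2)$ on $[0,1]\times[0,3N]$. Subtracting their equations (6) and integrating by parts gives

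$$|\psi-\tilde\psi|(u)\le\sup|G-\tilde G|+\int_0^u|\psi-\tilde\psi|.$$

Thus $|\Theta_\omega-\tilde\Theta_\omega|=o(\delta^2)$, uniformly in $\varphi_0$ and $\omega\le3N$. On the other hand, (4) gives $\partial_\omega\tilde\Theta_\omega\ge\delta/e$. For large $N$ we conclude that

$$\tilde\Theta_{\omega-\delta}\le\Theta_\omega\le\tilde\Theta_{\omega+\delta}\qquad(1\le\omega\le3N).$$

Fix in advance one representative long cell for each code that occurs. Replace every long cell of the damping by its representative. All phase maps increase with $\omega$ and with $\varphi_0$, so the final phases obey the same two inequalities. Each zero of the old response in $[1,3N]$ is therefore within $\delta$ of a zero of the new response. The new duration is at most $2\log^2N$.

Divide the new damping into *pieces*: the long cells, and the maximal runs of other cells. There are $q\le2N^{1/6}\log^2N+1$ pieces. The *pattern* of the damping records the number of pieces, which of them are long, and the codes of the long ones. The number of patterns is $\exp O(N^{5/6}\log^5N)=e^{o(N)}$.

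**Step 2: the runs have few zeros.** Put $W=6N$. Regard piece $i$ as a damping by itself, and let $n_i$ be the number of zeros of its response in $(0,W]$. Lemma 1 gives $\sum_in_i\le8N\log^2N$.

Suppose piece $i$ is a run. At frequency $W$ its phase crosses the intervals $[k\pi+\pi/8,\ k\pi+3\pi/8]$ for $0\le k<n_i$. For each $k$, choose a time interval $I_k$ on which the phase goes from one endpoint to the other and stays between them. These time intervals are disjoint, and (4) gives

$$\frac\pi4\le\int_{I_k}\Big(W-\frac r{2\sqrt2}\Big)dt.$$

A short cell of mass one contained in $I_k$ contributes a negative amount. Any other short cell meeting $I_k$ is the first or last cell to meet it, and contributes at most $0.06$. So medium cells occupy time at least $(\pi/4-0.12)/W\ge1/(10N)$ in $I_k$. Summing over $k$ and over the runs gives

$$\sum_{\text{runs}}n_i\le10\eta N. \tag{7}$$

**Step 3: reduction to a matrix.** For the new damping, let

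$$S=\begin{pmatrix}0&V\\V^*&0\end{pmatrix},$$

and let $S_i$ be the corresponding operator for piece $i$. By Lemma 1, the nonzero eigenvalues of each operator are $\pm1/z$, where $z$ runs over the positive zeros of its response.

The kernel of $V$ factors when its two arguments lie in different pieces. Hence

$$S=S_0+U,\qquad S_0=\bigoplus_iS_i,\qquad U=\sum_{i>j}c_{ij}(\alpha_i\beta_j^*+\beta_j\alpha_i^*). \tag{8}$$

Here the $c_{ij}$ are real numbers. If piece $i$ is $[t_{i-1},t_i]$, the vectors $\alpha_i=(e^{-(R-R(t_{i-1}))/2},0)$ and $\beta_i=(0,e^{-(R(t_i)-R)/2})$ are supported on it and depend only on it.

Let $P=\lceil\log^2N\rceil$. Let $E_i$ be spanned by the eigenvectors of $S_i$ with eigenvalue of modulus at least $1/W$, together with $S_i^l\alpha_i$ and $S_i^l\beta_i$ for $0\le l<P$. Then $\dim E_i\le2n_i+2P$. Let $S_E$ be the compression of $S$ to $E=\bigoplus_iE_i$.

Suppose $Su=\sigma u$ with $\|u\|=1$ and $\sigma\ge2/W$. Iterating $u=\sigma^{-1}(S_0u+Uu)$ gives

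$$u=\sum_{l<P}\sigma^{-l-1}S_0^lUu+(S_0/\sigma)^Pu.$$

The sum lies in $E$. So does the part of the last term belonging to eigenvalues of $S_0$ of modulus at least $1/W$. The remaining part has norm at most $2^{-P}$.

The projection $u'$ of $u$ onto $E$ thus satisfies $\|u'\|\ge\frac12$ and $\|S_Eu'-\sigma u'\|\le\|S\|2^{-P}$. Since $\|S\|\le2\log^2N$, the matrix $S_E$ has an eigenvalue within $N^{-3}$ of $\sigma$. Combined with Step 1, this gives the following statement, with an absolute constant $C_1$.

> (∗) If $\omega\in[N/8,2N]$ is within $1/N$ of a zero of the original response, then $1/\omega$ is within $C_1\delta/N^2$ of an eigenvalue of $S_E$.

**Step 4: counting.** Fix the pattern and the dimensions of the $E_i$. There are $e^{o(N)}$ choices. In each $E_i$, take an orthonormal basis that diagonalizes the compression of $S_i$.

For a long piece, the diagonal entries and the coordinates of $\alpha_i$ and $\beta_i$ are fixed by its code. For a run, treat these $3\dim E_i$ numbers as variables. Treat the $c_{ij}$ as variables too. By (7), the number of variables is at most

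$$60\eta N+6Pq+q^2\le61\eta N.$$

By (8), $S_E$ is a symmetric matrix of order $n\le N\log^3N$ whose entries are polynomials of degree at most three in these variables.

Place a grid of spacing $\delta/N^2$ on $[0,10/N]$. For a grid point $v$, the characteristic polynomial of $S_E-vI$ has only real roots. By Descartes' rule, the signs of its coefficients determine how many eigenvalues of $S_E$ exceed $v$.

Over all grid points there are at most $N^4$ coefficients, each of degree at most $N^2$ in the variables. By the sign pattern theorem, they realize at most $N^{7\cdot61\eta N}\le N^{0.043N}$ sign vectors.

Each sign vector determines which grid intervals contain eigenvalues, and there are at most $n$ such intervals. It therefore determines a subset of $[N/8,2N]$, of measure $O(n\delta)$, that contains every $\omega$ satisfying the hypothesis of (∗). The probability that all the random frequencies lie in this set is at most

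$$\big(O(K\delta\log^3N)\big)^{N/2}\le N^{-N/13}.$$

A union bound gives total probability at most $e^{o(N)}N^{0.043N-N/13}\le e^{-N}$. ∎

**Theorem 2.** *In the model (2), $\tau(\Omega)\ge c(K,\gamma)\Phi$ with probability at least $1-\gamma/2$.*

*Proof.* Let $m_0$ be large in terms of $K$ and $\gamma$. Call $m$ *good* if

$$m\ge m_0,\qquad B_{m-1}\le4B_m,\qquad B_m\ge2^{-m}\Phi/8.$$

The indices failing the second condition contribute at most $\Phi/4$ to (3). So do those failing the third. Hence

$$\sum_{m\text{ good}}B_m+m_0\max_mB_m\ge\Phi/2. \tag{9}$$

For a good $m$, let $N=N_m$ be an index attaining $B_m$. Rescale time so that $B_m=1$, that is, $a_N=N$. Each index $N/2<j\le N$ lies in $J_{m-1}\cup J_m$, so $N/8\le a_j\le N$. These frequencies satisfy the hypotheses of Lemma 6. In the same units, $\Phi\le8\cdot2^m\le\log^2N$.

If $m_0$ is large enough, the conclusion of Lemma 6 holds for all good $m$ with probability at least $1-\gamma/2$. Assume that it does. We may also assume $\tau<\Phi$.

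Take $T\in(\tau,\Phi)$ and a damping from Lemma 2 whose zeros are close enough to $\Omega$. In the original units, for each good $m$ it spends time more than $\eta B_m$ in cells whose lengths $\ell$ lie in

$$\Big[\frac{B_m}{100N_m},\ B_mN_m^{-1/6}\Big]\subset\big[\Phi N_m^{-2},\ \Phi N_m^{-1/6}\big].$$

Such a length satisfies $2^m/6\le\log_2(\Phi/\ell)\le4\cdot2^m$. A given cell is therefore counted for at most five values of $m$, so $T\ge\frac\eta5\sum_{\text{good}}B_m$. Letting $T\downarrow\tau$ and using (5) and (9) gives $\Phi/2\le(5/\eta+2m_0)\tau$. ∎

Theorems 1 and 2 and Lemma 3 prove the Main Theorem. Call $\Omega$ *typical* if the conclusions of both theorems hold and its frequency ratios are irrational. This event has probability at least $1-\gamma$.

Suppose $\Omega$ is typical, $C\Phi<T<T_{\rm res}$, and $x_0-x^*$ has a component in every mode. Then the minimum of $f(X(T))$, which is the control problem of [1], equals $f^*$. Restart schemes stay bounded away from this value.

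### 3.4 Infinitely many modes

Let $a_j\uparrow\infty$, and define $\omega_j$ and $\Phi$ by (2) and (3) with $d=\infty$. Let $A$ be an operator on a Hilbert space with an orthonormal eigenbasis and eigenvalues $\omega_j^2$. For locally integrable $r\ge0$, consider $\ddot u+r\dot u+Au=0$. Let $\mathcal E_r(t)$ be the supremum of the energy $|\dot u(t)|^2+|A^{1/2}u(t)|^2$ over solutions of initial energy one.

**Corollary 1.** *The following statements hold almost surely.*

1. *If $\Phi<\infty$, there is $t_0$ such that, for every positive nonincreasing function $\chi$, some $r$ satisfies $\mathcal E_r(t)\le\chi(t)$ for all $t\ge t_0$.*
2. *If $\Phi=\infty$, then $\inf_r\mathcal E_r(t)>0$ for every $t$.*

*Proof.* The times $\tau_d=\tau(\omega_1,\dots,\omega_d)$ are nondecreasing in $d$. The constants in Theorems 1 and 2 do not depend on $d$, and $\gamma$ is arbitrary. So, almost surely, $\sup_d\tau_d$ is finite exactly when $\Phi$ is finite.

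For the second claim, choose $d$ with $\tau_d>t$ and use $\mathcal E_r(t)\ge\max_{j\le d}F(\omega_j)^2$.

For the first, fix $T>\sup_d\tau_d$ and separate high and low modes, as in [8]. Under constant friction $M$, the quantity $\dot x^2+\omega^2x^2+Mx\dot x$ decays exactly like $e^{-Mt}$. So one unit of time multiplies the energy of each mode with $\omega\ge M$ by at most $3e^{-M}$.

For the finitely many other modes, apply a restart, a damping of duration at most $T$ with arbitrarily small response, and another restart. Approximate the impulses by integrable friction, using at most one further unit of time. No mode ever gains energy. Thus a period of length $t_0=T+2$ can multiply the energy by as small a factor as we wish. Make the factor in the $n$-th period at most $\chi((n+1)t_0)$. ∎

### 3.5 Analysis for nonquadratic functions

We use a standard consequence of Brouwer's theorem, which we call *persistence of zeros*. If a $C^1$ map between spaces of equal finite dimension has a zero with invertible Jacobian, then every continuous map uniformly close enough to it has a zero nearby.

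**Theorem 3.** *Let $f$ be $C^2$ and strongly convex, and suppose the frequencies of $H=\nabla^2f(x^*)$ are typical. Let $u$ have a nonzero component along every eigenvector of $H$, and let $x_0=x^*+\epsilon u$. For all sufficiently small $\epsilon>0$, the least time in which a damping brings (1) exactly to $x^*$ lies between $c\Phi/2$ and $C\Phi$. Restart schemes need time at least $T_{\rm res}-o(1)$ as $\epsilon\to0$.*

*Proof.* The energy $f(X)+\frac12|\dot X|^2$ never increases. So $|X-x^*|=O(\epsilon)$ and $\nabla f(X)=H(X-x^*)+o(\epsilon)$, uniformly over all dampings.

Let $Y$ be the difference between $X$ and the solution of the linearized equation. The quantity $(|\dot Y|^2+\langle HY,Y\rangle)^{1/2}$ grows at rate $o(\epsilon)$, and impulses do not increase it. Hence

$$\epsilon^{-1}(X(T)-x^*)-F(\sqrt H)u\to0$$

uniformly over dampings of bounded duration. The two lower bounds follow from Theorem 2 and Lemma 3. The upper bound follows from Theorem 1 and persistence of zeros. ∎

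Exact arrival is possible from every starting point, under a mild condition on the spectrum.

**Theorem 4.** *Let $f$ be $C^2$ and strongly convex on $\mathbb R^d$. Suppose no ratio $\omega_i/\omega_j$, $i\ne j$, of the frequencies at $x^*$ is an odd integer. Then every $x_0$ can be brought exactly to $x^*$ by finitely many frictionless flights. From every point of some neighbourhood of $x^*$, at most $d$ flights suffice.*

*Proof.* Take $x^*=0$ and $f^*=0$. Along a flight that starts from rest at height $f=\Delta$, convexity gives the inequality of [7, Lemma 2]:

$$\tfrac{d^2}{dt^2}\tfrac12|X|^2=|\dot X|^2-\langle\nabla f(X),X\rangle\le2\Delta-3f(X). \tag{10}$$

If $f$ is $\mu$-strongly convex, then initially $\frac12|X|^2\le\Delta/\mu$. So $f$ falls to $3\Delta/4$ within time $\sqrt{8/\mu}$. Repeating this, we enter any neighbourhood of $0$. It remains to prove the local claim.

Suppose $x_n\to0$ and no $x_n$ can reach $0$ in at most $d$ flights. Take $H$ diagonal, and write $E_I$ for the coordinate subspace of an index set $I$. Call $I$ *attained* if, along a subsequence, there are numbers $\rho_n\to0^+$ and $C^1$ maps $h_n$ from the unit ball of $E_I$ to $E_I^\perp$ such that:

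- every point $\rho_n(v+h_n(v))$ is reachable from $x_n$ in $|I|$ flights;
- $h_n$ converges in $C^1$ to a constant unit vector $w\in E_I^\perp$.

The empty set is attained, with $\rho_n=|x_n|$. The full set is not, because its complement $E_I^\perp$ contains no unit vector. We obtain a contradiction by showing that every attained set can be enlarged.

Put $I'=I\cup\operatorname{supp}w$. For each $j\in\operatorname{supp}w$, append a flight of length $t_j$ near $t_j^*=\pi/(2\omega_j)$. Let $\rho_n\Psi_n(v,t)$ be the endpoint. Since $\nabla f(\rho x)/\rho\to Hx$ locally in $C^1$, the maps $\Psi_n$ converge in $C^1$ to

$$\Psi(v,t)=\prod_j\cos(t_j\sqrt H)\,(v+w)\in E_{I'}.$$

We have $\Psi(0,t^*)=0$. The Jacobian at this point is diagonal, and it is invertible because $\cos(\omega_it_j^*)\ne0$ for $i\ne j$.

Apply the inverse function theorem to the $E_{I'}$ component of $\Psi_n$. For large $n$, the image of $\Psi_n$ contains the graph of a map $g_n$ from a fixed ball about $0$ in $E_{I'}$ to $E_{I'}^\perp$, and $g_n\to0$ in $C^1$.

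Since $0$ is not reachable, $\sigma_n=|g_n(0)|>0$. Put $\rho_n'=\rho_n\sigma_n$ and $h_n'(v)=g_n(\sigma_nv)/\sigma_n$. Then $Dh_n'\to0$ uniformly and $|h_n'(0)|=1$. Passing to a subsequence shows that $I'$ is attained. ∎

Away from the minimizer, restarting can lose a power of the condition number, even in dimension three.

**Theorem 5.** *For every sufficiently small $\mu>0$ there are a separable $\mu$-strongly convex function $f$ on $\mathbb R^3$, with $16$-Lipschitz gradient, and a point $x_0$, with the following properties. A damping consisting of a single impulse reaches $x^*$ at time $10^4$. Every restart scheme of duration at most $1/(2\sqrt\mu)=\sqrt\kappa/8$, where $\kappa=16/\mu$, ends at distance more than $1$ from $x^*$.*

*Proof.* Let $(k_1,k_2,k_3)=(4,2,1)$ and $x_{0,i}=1/k_i$. For $Z$ in the box $\mathcal B=[99,102]^2\times[4900,5100]$, define $f=\sum_if_i(x_i)$ by

$$f_i'(x)=\max\{k_i^2x,\ \mu(x+Z_i)\}.$$

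The minimizer is $-Z$. The two branches meet at $e_i=\mu Z_i/(k_i^2-\mu)=O(\mu)$.

Apply the impulse $\theta=1/100$ at time $\pi/3$. When $\mu=0$, each coordinate moves harmonically until it reaches $0$, and then coasts. Direct calculation gives $-X(10^4)\approx(100.6,\ 100.3,\ 4999.4)$, an interior point of $\mathcal B$. For small $\mu$, the continuous map $Z\mapsto-X(10^4)$ therefore sends $\mathcal B$ into itself. Choosing a fixed point $Z$ proves the first claim.

Suppose a restart scheme of duration at most $1/(2\sqrt\mu)$ ends within distance $1$ of $-Z$. Say that coordinate $i$ is *released* when it first reaches $e_i$. All three coordinates must be released. After its release, a coordinate stays on the branch of slope $\mu$ for the remaining time.

The flights after the releasing one multiply $x_i+Z_i$ by $\prod_l\cos(\sqrt\mu\,t_l)\ge7/8$. So $|x_i+Z_i|\le2$ at the end of the releasing flight. Let $w_i\le1$ be the speed at release, and let that flight continue for a further time $s_i$. Then

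$$\Big|(Z_i+e_i)\cos(\sqrt\mu\,s_i)-w_i\frac{\sin(\sqrt\mu\,s_i)}{\sqrt\mu}\Big|\le2.$$

For $0<y\le\frac12$ we have $\cos y\ge7/8$ and $\sin y/y\ge0.95$. It follows that $0.8Z_i\le w_is_i\le1.1Z_i$, and in particular $s_i\ge79$.

The first flight that releases any coordinate thus has length $t\ge79$. It releases all three, and $t-\pi/2\le s_i\le t$. It starts from $x_i=A_i/k_i$, where $A_i=\prod_l\cos k_it_l$ is a product of positive factors over the earlier flights.

We have $A_i^2=w_i^2+k_i^2e_i^2$ and $w_i\ge79/t\ge158\sqrt\mu$. So $w_i\le A_i\le1.01w_i$ for small $\mu$, and

$$0.8Z_i\le A_it\le1.2Z_i.$$

But $\cos4t_l\le\cos^22t_l$ and $A_3\le1$, so $A_1A_3\le A_2^2$. This forces $0.64Z_1Z_3\le1.44Z_2^2$, which fails throughout $\mathcal B$. ∎

By (10), restarts do come within distance $1$ of $x^*$ in this example in time $O(\sqrt\kappa\log\kappa)$. The lower bound is therefore sharp up to the logarithm.

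## 4 Discrete Case Analysis

Consider Nesterov's method with step size $s$ and freely chosen momentum:

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\nabla f(y_k),\qquad x_{-1}=x_0,\quad\beta_k\in[0,1].$$

The algorithm proposed in [1] uses only $\beta_k\in\{0,1\}$. Let $N^*(s)$ be the least $N$ for which some momentum sequence gives $x_N=x^*$.

**Lemma 7.** *Let $f$ be quadratic with $s\omega_j^2<1$ for all $j$, and put $\vartheta_j=\arcsin(\sqrt s\,\omega_j)$. Then $N$ steps multiply mode $j$ of the error by $\cos^N\vartheta_j\cdot F(\vartheta_j/\sqrt s)$. Here $F$ is the response of the damping of duration $N\sqrt s$ that has $r=0$ and impulses $\beta_k$ at the times $k\sqrt s$, $1\le k<N$.*

*Proof.* Let $Q_k$ be the position at time $k\sqrt s$ of the oscillator with frequency $\vartheta/\sqrt s$. Solving forward and backward from that time gives

$$Q_{k+1}=(1+\beta_k)\cos\vartheta\,Q_k-\beta_kQ_{k-1},\qquad Q_0=1,\quad Q_1=\cos\vartheta.$$

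Since $\cos^2\vartheta=1-s\omega^2$, the sequence $\cos^k\vartheta\cdot Q_k$ satisfies Nesterov's recursion with the correct initial values. ∎

**Theorem 6.** *Let $f$ be a quadratic with typical frequencies, and let $x_0-x^*$ have a nonzero component in every mode. For all sufficiently small $s$, depending on $\Omega$,*

$$\frac{c\,\Phi}{2\sqrt s}\le N^*(s)\le\frac{C\,\Phi}{\sqrt s}.$$

*Proof.* Lemma 7 gives $\sqrt s\,N^*(s)\ge\tau\big((\vartheta_j/\sqrt s)_j\big)$. As $s\to0$ we have $\vartheta_j/\sqrt s\to\omega_j$. The lower bound follows from Theorem 2 and the lower semicontinuity of $\tau$.

For the upper bound, take the regular damping of Theorem 1 and let its coefficients $b$ vary in a small closed ball. Replace each flight of length $t$ by $\lfloor t/\sqrt s\rfloor$ steps. Use momentum $0$ at its first step, and $\beta_k=\exp(-\sqrt s\,r(k\sqrt s))$ afterwards, with time measured from the start of the flight.

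The associated damping in Lemma 7 is the first-order splitting scheme for a linear equation whose coefficients are smooth on each flight. Its responses at $\vartheta_j/\sqrt s$ are continuous in $b$, and they converge to $F(\omega_j)$ uniformly in $b$. By persistence of zeros, they all vanish for some $b$ once $s$ is small. ∎

## 5 Examples

The table evaluates $\sum_j1/a_j$ and $\Phi$ for several profiles. By the Main Theorem, these are the orders of the two times in the model (2) as $d\to\infty$.

| $a_j$ for large $j$ | Best restart scheme | Best damping |
|---|---|---|
| $j^\alpha$, $0\le\alpha<1$ | $d^{1-\alpha}$ | $d^{1-\alpha}$ |
| $j$ | $\log d$ | $\log\log d$ |
| $j\log\log j$ | $\log d/\log\log d$ | $\log\log\log d$ |
| $j\sqrt{\log j}$ | $\sqrt{\log d}$ | $1$ |
| $j^\alpha$, $\alpha>1$ | $1$ | $1$ |

Among power laws, restarting has the optimal order except at linear growth, which is the growth of the frequencies of a vibrating string. For $a_j=j(\log\log j)^\alpha$ with $d=\infty$, Corollary 1 shows that, almost surely, every decay rate is achievable exactly when $\alpha>1$.

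## 6 Conclusion

For randomly perturbed spectra, the least time in which damping reaches the minimizer of a quadratic has the order of $\Phi$. Restarts with a weak tuned friction between them attain this order. Restarts alone can lose an unbounded factor on quadratics, and a factor $\sqrt\kappa$ on other strongly convex functions. The conclusion drawn in [1] from the maximum principle therefore does not hold in general.

Three questions remain open. The constants here are large, so the separation on quadratics is asymptotic, and we do not know whether $T^*/\log\log d$ has a limit when $a_j=j$. For a fixed unperturbed spectrum, $T^*$ depends on arithmetic structure that $\Phi$ does not capture. Finally, the discrete upper bound is proved only for small steps, and its validity at $s$ of order $1/L$ is unknown.
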